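# A Short Proof of the Variational Bayes Solution of Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakajima and Watanabe showed that the variational Bayes (VB) estimator of a three-layer linear neural network agrees with a positive-part James-Stein type estimator up to an error of order $O_p(n^{-1})$. Their proof, like the later exact analyses for whitened inputs, separates the hidden units, solves the stationarity equations, and selects among the solutions. In this paper, we prove the theorem without these steps. After the output layer is eliminated, the main part of the free energy is bounded below by a weighted sum of scalar free energies. Each scalar free energy splits into four elementary terms with a common minimizer. The resulting inequality identifies the global minimum and also bounds the distance from it, so the full error rate follows without whitening the training inputs. The proof is self-contained, and it uses the same inequality for all layer dimensions and for both necessary and redundant components.

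## 1 Introduction

In unidentifiable models, the Bayes posterior distribution is usually hard to compute, and the variational Bayes (VB) approach replaces it with a factorized distribution [Hinton and van Camp, 1993; Attias, 1999]. Linear neural networks are among the few models in which the effect of this replacement is known explicitly. Theorem 1 of [Nakajima and Watanabe, 2007] states that, asymptotically, the VB approach applies a positive-part James-Stein type shrinkage [James and Stein, 1961] to each singular component of the maximum likelihood estimator. The generalization and training errors in that paper are derived from this theorem.

The analysis was later refined for fully observed matrix factorization. Finite-sample bounds on the estimator were obtained [Nakajima and Sugiyama, 2011], the global solution was expressed through a quartic equation [Nakajima *et al.*, 2013], and a closed form requiring only a quadratic equation was found [Nakajima *et al.*, 2015]. This theory is collected in [Nakajima *et al.*, 2019]. Recently, single-output networks of arbitrary width were analyzed [Zhang and Randrianarisoa, 2026]. These exact results apply to networks whose training inputs are exactly white. In the original theorem, only the input *distribution* is white. Whitening the sample then makes the prior anisotropic, and the effect of this on a nonconvex minimization problem has to be bounded.

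In this paper, we prove the theorem in its original setting by a direct lower bound on the free energy. Our results are the following:

1. The problem for one component is solved by one identity, Eq.(12).

   No stationary points are enumerated or compared, and it does not matter which layer is wider.

2. The matrix problem is reduced to the scalar one by one application of Jensen's inequality.

   We never need to show that the posterior means of different hidden units are orthogonal.

3. The squares left over in these two steps give the $O_p(n^{-1})$ remainder for every global minimizer.

Sections 2 and 3 fix the model and the learning method. Section 4 states the theorem and proves the lower bounds. Section 5 compares the proof with earlier ones and credits the techniques used, and Section 6 concludes. Appendix A deduces the theorem from the bounds.

## 2 Linear Neural Networks

A linear neural network with input $x\in\mathbb R^M$, output $y\in\mathbb R^N$, and $H$ hidden units is the model

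$$p(y|x,A,B)=\mathcal N_N(y;BAx,I_N),$$

where $A=(a_1,\dots,a_H)^\top$ is $H\times M$, $B=(b_1,\dots,b_H)$ is $N\times H$, and $\mathcal N_N$ is the normal density. We put $L=\max(M,N)$ and $l=\min(M,N)$, and assume $1\le H\le l$. Under the prior $\phi(A,B)$, all entries are independent centered normal variables, with variance $c_a^2$ in $A$ and $c_b^2$ in $B$. Both variances are positive constants.

The samples $(x_k,y_k)$, $k=1,\dots,n$, are independent and identically distributed. The outputs follow the model with a true map $B^*A^*$ of rank $H^*\le H$. Let

$$Q=n^{-1}\sum_{k=1}^n x_kx_k^\top,\qquad R=n^{-1}\sum_{k=1}^n y_kx_k^\top .$$

As in [Nakajima and Watanabe, 2007], we assume that

$$Q=I_M+O_p(n^{-1/2}). \tag{1}$$

We work on the event that $Q$ is invertible, whose probability tends to one. We write $\gamma_1\ge\gamma_2\ge\cdots$ for the singular values of $RQ^{-1/2}$, with $\gamma_i=0$ for $i>l$. Its right and left singular vectors are $\omega_{a_i}$ and $\omega_{b_i}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

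## 3 Variational Bayes Approach

The free energy of a trial distribution $r$ is

$$\bar F(r)=\left\langle\log\frac{r(A,B)}{\phi(A,B)\prod_{k=1}^n p(y_k|x_k,A,B)}\right\rangle_r ,$$

where $\langle\cdot\rangle_r$ denotes expectation. A VB posterior $\hat r$ is a global minimizer of $\bar F$ among the distributions of the form

$$r(A,B)=\prod_{h=1}^H r(a_h)\,r(b_h).$$

The VB estimator of the map is $\hat B\hat A=\langle BA\rangle_{\hat r}$.

Apart from the entropy, $\bar F$ depends only on the means and covariances of the factors. The normal distribution uniquely maximizes the entropy for given moments, so we need only consider normal factors.

## 4 Theoretical Analysis

### 4.1 Reduced Free Energy

Put $Z=\sqrt n\,RQ^{-1/2}$, whose singular values are $z_i=\sqrt n\,\gamma_i$. Up to a constant, minus twice the log-likelihood is $\|Z-\sqrt n\,BAQ^{1/2}\|^2$. We therefore use the variables $c_b\sqrt n\,Q^{1/2}a_h$ and $b_h/c_b$. The latter has prior precision $I_N$. We write the prior precision of the former as

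$$\frac{Q^{-1}}{nc_a^2c_b^2}=\epsilon^2(I_M+\Xi),\qquad \epsilon>0,\quad \operatorname{tr}\Xi=0. \tag{2}$$

This determines $\epsilon$ and $\Xi$, and both are $O_p(n^{-1/2})$ by Eq.(1).

Let $(\alpha_h,\Sigma_h)$ and $(\beta_h,\Lambda_h)$ be the means and covariances of these two variables under $r$. Define

$$\mathcal A=(\alpha_1,\dots,\alpha_H),\quad \mathcal B=(\beta_1,\dots,\beta_H),\quad d_h=1+\operatorname{tr}\Sigma_h,\quad D=\operatorname{diag}(d_h).$$

By independence, we have, up to a constant,

$$
\begin{aligned}
2\bar F=\|Z-\mathcal B\mathcal A^\top\|^2+\sum_{h=1}^H\Big\{&d_h\|\beta_h\|^2+(d_h+\|\alpha_h\|^2)\operatorname{tr}\Lambda_h-\log\det\Lambda_h\\
&+\epsilon^2\operatorname{tr}\big((I_M+\Xi)(\alpha_h\alpha_h^\top+\Sigma_h)\big)-\log\det\Sigma_h\Big\}.
\end{aligned}
$$

This function has compact sublevel sets, so a VB posterior exists.

Minimization over the output layer is a ridge regression. Its unique solution is $\mathcal B=Z\mathcal A(D+\mathcal A^\top\mathcal A)^{-1}$ and $\Lambda_h=(d_h+\|\alpha_h\|^2)^{-1}I_N$. Thus

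$$\sqrt n\,\langle BA\rangle_r\,Q^{1/2}=ZT,\qquad T=\mathcal A(D+\mathcal A^\top\mathcal A)^{-1}\mathcal A^\top. \tag{3}$$

Substitute this solution, and write $\Sigma_h=(d_h-1)S_h/M$, so that $\operatorname{tr}S_h=M$. Since $\operatorname{tr}\Xi=0$, we obtain, up to a constant,

$$2\bar F=F_0+\operatorname{tr}(\Xi V), \tag{4}$$

where

$$F_0=-\operatorname{tr}(Z^\top ZT)+\sum_{h=1}^H\Big\{N\log(d_h+\|\alpha_h\|^2)+\epsilon^2(d_h+\|\alpha_h\|^2)-M\log(d_h-1)-\log\det S_h\Big\}, \tag{5}$$

$$V=\epsilon^2\mathcal A\mathcal A^\top+\sum_{h=1}^H\frac{\epsilon^2(d_h-1)}{M}(S_h-I_M). \tag{6}$$

The remaining variables are $\mathcal A$, the numbers $d_h>1$, and the positive definite matrices $S_h$ of trace $M$.

### 4.2 Variational Bayes Solution

The following is Theorem 1 of [Nakajima and Watanabe, 2007].

**Theorem 1** *Put $L_h'=\max(L,n\gamma_h^2)$. For every choice of VB posterior,*

$$\hat B\hat A=\sum_{h=1}^H\Big(1-\frac{L}{L_h'}\Big)\omega_{b_h}\omega_{b_h}^\top RQ^{-1}+O_p(n^{-1}). \tag{7}$$

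(Appendix A deduces this from the lemmas of Section 4.3.)

The proof compares a VB posterior with an explicit point, which we now define. For $z>0$, let

$$\chi(z)=\tfrac12\Big(M+N+\sqrt{(M-N)^2+4\epsilon^2z^2}\Big).$$

This is the degree of shrinkage in the closed form of [Nakajima *et al.*, 2015]. We use only the following facts, which are immediate from the formula. First,

$$(\chi(z)-M)(\chi(z)-N)=\epsilon^2z^2,\qquad L<\chi(z)\le L+\epsilon z. \tag{8}$$

Second, $\chi(z)/z^2$ decreases strictly from $\infty$ to $0$. It therefore equals one at a unique point $\zeta$, and Eq.(8) gives $\sqrt L<\zeta\le\sqrt L+\epsilon$.

For $i\ge1$, put $\bar z_i=\max(z_i,\zeta)$, $\chi_i=\chi(\bar z_i)$, and

$$t_i^\circ=1-\frac{\chi_i}{\bar z_i^2},\qquad d_i^\circ=\frac{\chi_i}{\chi_i-M},\qquad \rho_i=\sqrt{\chi_i-N},\qquad w_i=\bar z_it_i^\circ=z_it_i^\circ .$$

The last equality holds because $t_i^\circ=0$ when $z_i\le\zeta$. Both $\rho_i$ and $w_i$ are non-increasing in $i$. For $z_i>0$ we have $w_i=\max\{0,\,z_i-\chi(z_i)/z_i\}$, so Eq.(8) gives

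$$\big|w_h-(1-L/L_h')z_h\big|\le\epsilon . \tag{9}$$

The *reference point* is given by

$$\alpha_h=\sqrt{\frac{d_h^\circ t_h^\circ}{1-t_h^\circ}}\;\omega_{a_h},\qquad d_h=d_h^\circ,\qquad S_h=I_M\qquad(1\le h\le H).$$

We mark values at this point by $\circ$. In particular,

$$T^\circ=\sum_{h=1}^H t_h^\circ\,\omega_{a_h}\omega_{a_h}^\top,\qquad ZT^\circ=\sum_{h=1}^H w_h\,\omega_{b_h}\omega_{a_h}^\top,\qquad V^\circ=\sum_{h=1}^H\rho_h^2t_h^\circ\,\omega_{a_h}\omega_{a_h}^\top. \tag{10}$$

By Eqs.(3) and (9), it remains to show that $ZT$ is close to $ZT^\circ$ at every minimizer of Eq.(4).

### 4.3 Lower Bounds of Free Energy

For $0\le t<1$ and $d>1$, define the scalar free energy

$$f_i(t,d)=-z_i^2t+N\log\frac{d}{1-t}+\frac{\epsilon^2d}{1-t}-M\log(d-1).$$

Put $m_i=f_i(t_i^\circ,d_i^\circ)$, so that $F_0^\circ=\sum_{h\le H}m_h$.

**Lemma 1** *For all $0\le t<1$ and $d>1$,*

$$f_i(t,d)\ge m_i+\frac14(\bar z_it-w_i)^2+\Big(\epsilon\sqrt{\frac{d}{1-t}}-\rho_i\Big)^2 .$$

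(Proof) For $u,c>0$, the inequality $\log(u/c)\le2(\sqrt{u/c}-1)$ gives

$$(u-c\log u)-(c-c\log c)\ge(\sqrt u-\sqrt c)^2. \tag{11}$$

Put $u=\bar z_i^2(1-t)$ and $v=\epsilon^2d/(1-t)$. Up to a term independent of $(t,d)$,

$$f_i=\big[u-\chi_i\log u\big]+\big[v-\rho_i^2\log v\big]+\big[\chi_i\log d-M\log(d-1)\big]+\big[(\bar z_i^2-z_i^2)\,t\big]. \tag{12}$$

All four brackets are minimized at $(t_i^\circ,d_i^\circ)$. Indeed, at this point $u=\chi_i$, and $v=\rho_i^2$ by Eq.(8). The derivative of the third bracket has the sign of $d-d_i^\circ$. The fourth is nonnegative and vanishes at $t_i^\circ$. Now apply Eq.(11) to the first two brackets, and use $|\sqrt{1-t}-\sqrt{1-t_i^\circ}|\ge|t-t_i^\circ|/2$. (Q.E.D.)

We turn to the matrix problem. Use the right singular vectors of $Z$ as the basis of $\mathbb R^M$, so that $Z^\top Z=\operatorname{diag}(z_i^2)$. In the sums below, $i$ runs over $1,\dots,M$, and $j,h$ run over $1,\dots,H$. At an arbitrary point $(\mathcal A,\{d_h\},\{S_h\})$, write a singular value decomposition as

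$$\mathcal AD^{-1/2}=U\operatorname{diag}\Big(\sqrt{t_j/(1-t_j)}\Big)P^\top,\qquad 0\le t_j<1. \tag{13}$$

Here $U$ is $M\times H$ with orthonormal columns, and $P$ is $H\times H$ orthogonal. The numbers $\pi_i=\sum_jU_{ij}^2$ lie in $[0,1]$ and sum to $H$, so that

$$\sum_{i>H}\pi_i=\sum_{i\le H}(1-\pi_i). \tag{14}$$

Finally, let $\Delta=1-z_{H+1}^2/z_H^2$. Given the inputs, $Z$ has a density, so $z_H>0$ and $0<\Delta\le1$ almost surely.

**Lemma 2** *At every point, $F_0-F_0^\circ\ge E_1+E_2+E_3+E_4$, where*

$$E_1=\frac14\sum_{i,j}U_{ij}^2(\bar z_it_j-w_i)^2,\qquad E_2=\sum_{i,j,h}U_{ij}^2P_{hj}^2\Big(\epsilon\sqrt{\frac{d_h}{1-t_j}}-\rho_i\Big)^2,$$

$$E_3=\frac{\Delta}{5}\sum_{i\le H}(1-\pi_i)w_i^2,\qquad E_4=\frac1{4M}\sum_h\|S_h-I_M\|^2 .$$

*In particular, the reference point is a global minimizer of $F_0$.*

(Proof) Equation (13) gives

$$T=U\operatorname{diag}(t_j)U^\top,\qquad d_h+\|\alpha_h\|^2=\sum_jP_{hj}^2\frac{d_h}{1-t_j}.$$

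Substituting into Eq.(5) and using the concavity of the logarithm, we obtain

$$F_0\ge\sum_{i,j,h}U_{ij}^2P_{hj}^2\,f_i(t_j,d_h)-\sum_h\log\det S_h. \tag{15}$$

By Lemma 1, the first sum is at least $\sum_i\pi_im_i+E_1+E_2$.

Since $f_i\le f_{i+1}$, the minima $m_i$ are non-decreasing. Hence Eq.(14) gives

$$\sum_i\pi_im_i-F_0^\circ\ge\sum_{i\le H}(1-\pi_i)(m_{H+1}-m_i).$$

The right-hand side is at least $E_3$. Indeed, for $i\le H$ and $s=t_{H+1}^\circ$, Lemma 1 and the Cauchy-Schwarz inequality give

$$
\begin{aligned}
m_{H+1}-m_i&=(z_i^2-z_{H+1}^2)\,s+f_i(s,d_{H+1}^\circ)-m_i\\
&\ge\Delta z_i^2\Big\{s^2+\frac{(t_i^\circ-s)^2}{4}\Big\}\ge\frac{\Delta w_i^2}{5}.
\end{aligned}
$$

Lastly, the eigenvalues $\lambda$ of $S_h$ lie in $(0,M]$ and sum to $M$. By Eq.(11),

$$-\log\det S_h=\sum_\lambda(\lambda-1-\log\lambda)\ge\sum_\lambda(\sqrt\lambda-1)^2\ge\frac{\|S_h-I_M\|^2}{4M},$$

which gives $E_4$. (Q.E.D.)

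The four terms bound the distance from the reference point as follows.

**Lemma 3** *At every point, with $\delta=\sqrt{F_0-F_0^\circ}$,*

$$\|Z(T-T^\circ)\|\le\frac{4\delta}{\sqrt\Delta},\qquad \|V-V^\circ\|\le\frac{10H\chi_1}{\sqrt\Delta}\,(\delta+\delta^2).$$

(Proof) Put $\bar Z=\operatorname{diag}(\bar z_i)$ and $W=\operatorname{diag}(w_i)$. Then $\|\bar ZT-WUU^\top\|^2=4E_1$. Since $UU^\top$ is an orthogonal projection with diagonal entries $\pi_i$, summing over rows gives

$$\|WUU^\top-\bar ZT^\circ\|^2=\sum_{i\le H}(1-\pi_i)w_i^2+\sum_{i>H}\pi_iw_i^2\le\frac{10E_3}{\Delta}.$$

Here the second sum is at most the first, by Eq.(14) and the monotonicity of $w_i$. Therefore

$$\|\bar Z(T-T^\circ)\|\le2\sqrt{E_1}+\sqrt{10E_3/\Delta}\le4\delta/\sqrt\Delta .$$

Because $\bar z_i\ge\max(z_i,1)$, this bounds both $\|Z(T-T^\circ)\|$ and $\|T-T^\circ\|$.

For the first term of Eq.(6), let $J=\operatorname{diag}(\rho_i)\,U\operatorname{diag}(\sqrt{t_j})\,P^\top$, whose operator norm is at most $\rho_1$. By Eq.(13),

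$$(\epsilon\mathcal A-J)_{ih}=\sum_jU_{ij}P_{hj}\sqrt{t_j}\Big(\epsilon\sqrt{\frac{d_h}{1-t_j}}-\rho_i\Big),$$

so $\|\epsilon\mathcal A-J\|^2\le HE_2$ by the Cauchy-Schwarz inequality. Moreover, $JJ^\top-V^\circ=\operatorname{diag}(\rho_i)(T-T^\circ)\operatorname{diag}(\rho_i)$. Thus

$$\|\epsilon^2\mathcal A\mathcal A^\top-V^\circ\|\le2\rho_1\sqrt H\,\delta+H\delta^2+4\rho_1^2\delta/\sqrt\Delta .$$

For the other terms of Eq.(6), we have

$$\epsilon^2d_h\le\sum_{i,j}U_{ij}^2P_{hj}^2\frac{\epsilon^2d_h}{1-t_j}\le2\rho_1^2+2E_2,\qquad \|S_h-I_M\|\le M\min(1,2\delta).$$

The second bound follows from $\operatorname{tr}S_h=M$ and $E_4\le\delta^2$. Each of these $H$ terms thus has norm at most $4\rho_1^2\delta+2\delta^2$. Add the bounds and use $\max(1,\rho_1,\rho_1^2)\le\chi_1$. (Q.E.D.)

## 5 Discussion

### 5.1 Relation to Earlier Proofs

The proof in [Nakajima and Watanabe, 2007] first argues, from the form of the prior, that the posterior means of different hidden units are orthogonal. It then solves the stationarity equations asymptotically, in Eqs.(78)–(139) of that paper. The calculation distinguishes necessary from redundant components, zero from nonzero solutions, and the cases $M>N$, $M=N$, and $M<N$. Finally, the solutions must be ranked by their free energies. Here, Eq.(15) replaces the orthogonality step, and Eq.(12) replaces both the calculation and the ranking.

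The shortest earlier route that we know is to expand the exact solution for matrix factorization [Nakajima *et al.*, 2013; 2015; 2019]. Written out in full, it also needs a reduction to single components, a solution of the coupled stationarity equations, and a comparison of stationary points. It gives the theorem for $Q=I_M$, and a stability argument must be added to reach Eq.(1). In the present proof, optimality and stability come from the same inequality. The exact solution is a by-product: when $Q=I_M$, we have $\Xi=0$, so every minimizer has $\delta=0$ and $ZT=ZT^\circ$. Those works also treat prior variances that depend on the component or are learned from data, which lie outside Theorem 1 and are not covered here.

Several of our ingredients are known. Reduced forms of VB objectives for low-rank models were studied in [Wipf, 2016]. For linear variational autoencoders, the preference of a factorized posterior for orthogonal columns was analyzed in [Lucas *et al.*, 2019], and elimination of one layer followed by a trace inequality was used in [Wang and Ziyin, 2022]. Averaging with the squared entries of an orthogonal matrix is classical [Fan, 1949; Hoffman and Wielandt, 1953], and $E_3$ is a weighted form of the curvature bound for principal subspaces [Vu and Lei, 2013]. The splitting in Eq.(12) is in the spirit of geometric programming [Duffin *et al.*, 1967]. Deducing stability from quadratic growth is standard in optimization [Bonnans and Shapiro, 2000]. Our contribution is the lower bound formed by Eqs.(12) and (15), and the proof of Theorem 1 built on it. No result of the works cited in this subsection is assumed.

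### 5.2 *Delicate* Situations

Nakajima and Watanabe also consider true singular values $\gamma_h^*$ of order $n^{-1/2}$, and state Eq.(7) for them with remainder $o_p(n^{-1/2})$. Our proof retains the remainder $O_p(n^{-1})$ there.

Let the true map depend on $n$ and remain bounded, with rank at most $H$. Suppose that each $\sqrt n\,\gamma_h^*$ has a limit in $[0,\infty]$, and let $H^*$ count the infinite limits. Only the last step of Appendix A changes. We now have $\Gamma^{-1}=o_p(1)$, and $G_{22}$ is shifted by a matrix that converges in probability to a constant. The limiting block still has a density, so its singular values are almost surely positive and distinct, as that step requires.

## 6 Conclusions and Future Work

We have proved the James-Stein form of the VB estimator of a linear neural network, under the original assumptions and with the original error rate, from an elementary lower bound on the free energy. Whether a similar bound exists for deeper linear networks is left for future work.

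## A Proof of Theorem 1

Consider any VB posterior. Its free energy is at most that of the reference point. Hence Eq.(4) and Lemma 3 give

$$\delta^2\le\operatorname{tr}\big(\Xi(V^\circ-V)\big)\le\kappa(\delta+\delta^2),\qquad \kappa=\frac{10H\chi_1\|\Xi\|}{\sqrt\Delta}.$$

If $\kappa\le1/2$, it follows that $\delta\le2\kappa$. Then Lemma 3 and Eqs.(3), (9), and (10) give the finite-sample bound

$$\Big\|\sqrt n\,\hat B\hat AQ^{1/2}-\sum_{h=1}^H\Big(1-\frac L{L_h'}\Big)\omega_{b_h}\omega_{b_h}^\top Z\Big\|\le\sqrt H\,\epsilon+\frac{80H\chi_1}{\Delta}\|\Xi\|. \tag{16}$$

It suffices to show that $\chi_1$ and $1/\Delta$ are $O_p(1)$. Indeed, $\kappa$ and the right-hand side of Eq.(16) are then $O_p(n^{-1/2})$, and multiplication on the right by $(nQ)^{-1/2}$ gives Eq.(7).

Write

$$Z=\sqrt n\,B^*A^*Q^{1/2}+G,\qquad G=n^{-1/2}\sum_{k=1}^n(y_k-B^*A^*x_k)x_k^\top Q^{-1/2}.$$

Given the inputs, the entries of $G$ are independent standard normal variables. In particular, $\bar z_1=O_p(\sqrt n)$, so $\chi_1\le L+\epsilon\bar z_1=O_p(1)$.

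It remains to bound $1/\Delta$. If $H=l$, then $\Delta=1$, so suppose that $H<l$. Express $Z$ in the singular bases of $B^*A^*Q^{1/2}$. These depend only on the inputs, so the distribution of $G$ is unchanged. Let $\Gamma$ be the upper left $H^*\times H^*$ block of $Z$, which is absent if $H^*=0$. The other blocks of $Z$ are those of $G$, and $\Gamma^{-1}=O_p(n^{-1/2})$. Block elimination gives

$$Z=\begin{pmatrix}I&0\\G_{21}\Gamma^{-1}&I\end{pmatrix}\begin{pmatrix}\Gamma&0\\0&G_{22}-G_{21}\Gamma^{-1}G_{12}\end{pmatrix}\begin{pmatrix}I&\Gamma^{-1}G_{12}\\0&I\end{pmatrix}.$$

The outer factors are $I+o_p(1)$, so they change each singular value by a factor $1+o_p(1)$. Thus the largest $H^*$ singular values of $Z$ diverge in probability, and the others converge jointly in distribution to those of a standard normal $(N-H^*)\times(M-H^*)$ matrix. The latter are almost surely positive and distinct.

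Consequently, $z_{H+1}/z_H$ converges in distribution to a variable that is almost surely less than one. (The limit is zero when $H=H^*$.) Hence $1/\Delta=O_p(1)$. (Q.E.D.)

## References

[Attias, 1999] H. Attias. Inferring Parameters and Structure of Latent Variable Models by Variational Bayes. In *Proc. of UAI*, 1999.

[Bonnans and Shapiro, 2000] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[Duffin *et al.*, 1967] R. J. Duffin, E. L. Peterson, and C. Zener. *Geometric Programming: Theory and Application*. Wiley, 1967.

[Fan, 1949] K. Fan. On a Theorem of Weyl Concerning Eigenvalues of Linear Transformations I. *Proc. Natl. Acad. Sci. USA*, 35:652–655, 1949.

[Hinton and van Camp, 1993] G. E. Hinton and D. van Camp. Keeping Neural Networks Simple by Minimizing the Description Length of the Weights. In *Proc. of COLT*, pages 5–13, 1993.

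[Hoffman and Wielandt, 1953] A. J. Hoffman and H. W. Wielandt. The Variation of the Spectrum of a Normal Matrix. *Duke Mathematical Journal*, 20:37–39, 1953.

[James and Stein, 1961] W. James and C. Stein. Estimation with Quadratic Loss. In *Proc. of the 4th Berkeley Symp. on Math. Stat. and Prob.*, pages 361–379, 1961.

[Lucas *et al.*, 2019] J. Lucas, G. Tucker, R. Grosse, and M. Norouzi. Don't Blame the ELBO! A Linear VAE Perspective on Posterior Collapse. arXiv:1911.02469, 2019.

[Nakajima and Sugiyama, 2011] S. Nakajima and M. Sugiyama. Theoretical Analysis of Bayesian Matrix Factorization. *Journal of Machine Learning Research*, 12:2583–2648, 2011.

[Nakajima and Watanabe, 2007] S. Nakajima and S. Watanabe. Variational Bayes Solution of Linear Neural Networks and its Generalization Performance. *Neural Computation*, 19(4):1112–1153, 2007.

[Nakajima *et al.*, 2013] S. Nakajima, M. Sugiyama, S. D. Babacan, and R. Tomioka. Global Analytic Solution of Fully-observed Variational Bayesian Matrix Factorization. *Journal of Machine Learning Research*, 14:1–37, 2013.

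[Nakajima *et al.*, 2015] S. Nakajima, R. Tomioka, M. Sugiyama, and S. D. Babacan. Condition for Perfect Dimensionality Recovery by Variational Bayesian PCA. *Journal of Machine Learning Research*, 16:3757–3811, 2015.

[Nakajima *et al.*, 2019] S. Nakajima, K. Watanabe, and M. Sugiyama. *Variational Bayesian Learning Theory*. Cambridge University Press, 2019.

[Vu and Lei, 2013] V. Q. Vu and J. Lei. Minimax Sparse Principal Subspace Estimation in High Dimensions. *Annals of Statistics*, 41(6):2905–2947, 2013.

[Wang and Ziyin, 2022] Z. Wang and L. Ziyin. Posterior Collapse of a Linear Latent Variable Model. arXiv:2205.04009, 2022.

[Wipf, 2016] D. Wipf. Analysis of Variational Bayesian Factorizations for Sparse and Low-Rank Estimation. In *Proc. of ICML*, PMLR 48, pages 926–935, 2016.

[Zhang and Randrianarisoa, 2026] I. Zhang and T. Randrianarisoa. The Impact of Likelihood Tempering on the Limiting Predictive Moments of Variational Bayesian Linear Neural Networks. arXiv:2610.09132, 2026.
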